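# OPTIMAL PIVOT BLOCKS FOR INCOMPLETE BLOCK CHOLESKY PRECONDITIONING OF THE MODEL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discrete Dirichlet Laplacian on a grid of $n^d$ points, with $d\ge2$ fixed and the lines or planes in natural order. An incomplete block Cholesky preconditioner keeps the off-diagonal blocks and replaces the pivot blocks by sparse symmetric positive definite matrices. Over all pivots that couple only points at distance at most $q$, the least condition number is shown to have exact order $\min(n^{2/3},n/q)$. Thus no choice of tridiagonal pivots improves the known exponent $2/3$, and widening the band gains only a constant factor until $q$ exceeds $n^{1/3}$. In contrast, explicit pivots with at most two off-diagonal entries per row give condition number $O(\log n)$. They are tridiagonal after a permutation when $3\nmid n+1$. Among pivots whose off-diagonal entries are nonpositive in the central rows, this order is optimal for two such entries per row, and a bounded condition number requires order $\log n$ entries per row on average.

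## 1. Introduction

The subject of this paper is the choice of pivot blocks in block preconditioning for the conjugate gradient method. We consider Poisson's equation on the unit cube of $R^d$, $d\ge 2$, with Dirichlet conditions. Standard $(2d+1)$-point differencing with $h=1/(n+1)$ gives, after scaling, the matrix of order $N=n^d$

$$A=\begin{pmatrix}2I+T&-I&&\\-I&2I+T&\ddots&\\&\ddots&\ddots&-I\\&&-I&2I+T\end{pmatrix}.\tag{1}$$

Each of the $n$ block rows corresponds to a *layer* of the grid, which is a line for $d=2$ and a plane for $d=3$. The matrix $T$ is the discrete Dirichlet Laplacian of a layer.

Let $L$ be the strictly lower block triangular part of $A$. An incomplete block Cholesky preconditioner has the form

$$M=(\Delta+L)\Delta^{-1}(\Delta+L^T),\qquad \Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_n),\tag{2}$$

where the *pivots* $\Delta_i$ are symmetric positive definite. Applying $M^{-1}$ takes two solves with each pivot. We write $\kappa$ for the ratio of the extreme eigenvalues of $M^{-1}A$.

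Concus, Golub, and Meurant [4], building on work of Underwood, proposed several tridiagonal and banded choices of the $\Delta_i$ for $d=2$. For their preferred method, MINV(1), they observed that $\kappa$ grows like $n$. They left the three-dimensional case for later study. Estimates of order $n$ for modified block factorizations were proved subsequently; see [1], [2].

The best order previously obtained with tridiagonal pivots is, to our knowledge, $n^{2/3}$. It corresponds to the convergence factor $1-O(h^{1/3})$ of the AILU method of Gander and Nataf [6]. Niu, Grigori, Kumar, and Nataf [8] derived it by Fourier analysis for a modified filtering decomposition; see also [3]. These analyses optimize a few parameters. They do not say what can be achieved when every entry of every pivot is free. Optimization over a whole sparsity pattern was studied numerically, for other preconditioners, by Greenbaum and Rodrigue [7].

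Our aim is to find what the form (2) can achieve. The results are summarized in Table 1. Hypothesis (H2), stated in Section 5, requires the off-diagonal entries in the central rows of the pivots to be nonpositive.

**Table 1.** *Optimal orders for the matrix (1), with $d$ fixed.*

| Admissible pivots | Order of the least $\kappa$ | Lower bound assumes |
|---|---|---|
| pattern of $T$ (tridiagonal if $d=2$) | $n^{2/3}$ | nothing further |
| couplings up to distance $q$, $1\le q\le n$ | $\min(n^{2/3},n/q)$ | nothing further |
| at most two off-diagonal entries per row, placed anywhere | $\log n$ | (H2) |

The first two lines allow entries of any size and sign, varying arbitrarily with the point and the layer. The last line shows that the power of $n$ is caused by the position of the entries rather than by their number. When $3\nmid n+1$, as for $h=2^{-m}$, the order $\log n$ is attained with tridiagonal solves alone, in three dimensions as well as in two. We show also that order $\log n$ entries per row are sufficient for a bounded $\kappa$ and, under (H2), necessary on average.

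Section 2 derives some properties of arbitrary pivots. The preconditionings that attain the bounds are introduced in Section 3. Section 4 proves the lower bound for banded pivots, and Section 5 those for sparse pivots.

## 2. Incomplete block Cholesky factorization

Throughout, $n\ge4$, and $c,C$ denote positive constants depending only on $d$. We write $X\asymp Y$ if $cY\le X\le CY$. Inequalities between symmetric matrices are in the sense of quadratic forms.

A grid point is $p=(z,i)$, with $z\in\{1,\dots,n\}^{d-1}$ and $i$ the layer. The part of a vector $u$ in layer $i$ is $u_i$. Products of vectors are pointwise. Vectors are extended by zero to $Z^d$, and $\nabla_ku(p)=u(p)-u(p-e_k)$, so that

$$u^*Au=\|\nabla u\|^2 .$$

We use the discrete Poincaré inequalities for a lattice box $Q$ with sides at most $C\ell$. If $\bar u$ is the mean of $u$ on $Q$, then $\|u-\bar u\|_Q\le C\ell\|\nabla u\|_Q$, where only differences within $Q$ are counted. If $u$ is supported in $Q$, then $\|u\|\le C\ell\|\nabla u\|$.

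Denote

$$P=\Delta-I,\qquad E=I+L,\qquad B=\Delta+L=P+E .$$

Thus $(Eu)_i=u_i-u_{i-1}$, $(E^Tu)_i=u_i-u_{i+1}$, and

$$u^*Mu=\|\Delta^{-1/2}B^Tu\|^2=\sum_{i=1}^n\|\Delta_i^{-1/2}(\Delta_iu_i-u_{i+1})\|^2.\tag{3}$$

Because $L$ is fixed, $M$ cannot be rescaled freely. The following result takes the place of a normalization.

**Lemma 1.** *Either $\kappa\ge cn^2$, or there are numbers $0<\mu\le1\le\nu$ such that*

$$\mu A\le M\le\nu A,\qquad \nu/\mu\le 8d\,\kappa,\tag{4}$$

$$\Delta_i\le4d\nu I\quad(i\le n),\qquad \Delta_i^{-1}\le4d\nu I\quad(i<n).\tag{5}$$

*Proof.* Let $\mu_0\le\nu_0$ be the extreme eigenvalues of $A^{-1}M$. The diagonal blocks of $M$ are $\Delta_1$ and $\Delta_i+\Delta_{i-1}^{-1}$, and those of $A$ are at most $4dI$. This gives (5) with $\nu_0$ in place of $\nu$. In particular $4d\nu_0\ge1$.

Given $v$, take $u_i=v$, $u_j=0$ for $j>i$, and $u_j=\Delta_j^{-1}u_{j+1}$ for $j<i$. By (3),

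$$v^T\Delta_iv=u^TMu\ge\mu_0\|\nabla u\|^2\ge\mu_0\|v\|^2 .$$

If $\mu_0\ge2$, it follows for every $u$ that

$$\|\Delta^{1/2}u+\Delta^{-1/2}L^Tu\|\ge(\mu_0^{1/2}-\mu_0^{-1/2})\|u\|\ge\tfrac12\mu_0^{1/2}\|u\|.$$

Then $M\ge\mu_0I/4$. Since the least eigenvalue of $A$ is at most $Cn^{-2}$, we get $\kappa\ge cn^2$. If $\mu_0<2$, take $\mu=\min(\mu_0,1)$ and $\nu=\max(\nu_0,1)$. ∎

**Lemma 2.** *Suppose (4) and (5) hold. If $u_n=0$ and $\epsilon>0$, then*

$$\|\Delta^{-1/2}Pu\|\le C\sqrt\nu\,\|\nabla u\|,\tag{6}$$

$$u^*|P|u\le\epsilon\|u\|^2+C\nu(1+1/\epsilon)\|\nabla u\|^2,\tag{7}$$

$$\tfrac12\|u\|^2-C\nu\|\nabla u\|^2\le u^*\Delta u\le2\|u\|^2+C\nu\|\nabla u\|^2,\tag{8}$$

*where $|P|=(P^2)^{1/2}$.*

*Proof.* Write $Pu=B^Tu-E^Tu$. The vector $E^Tu$ vanishes in layer $n$ and has norm at most $\|\nabla u\|$. Hence (6) follows from (3)–(5).

For $t>-1$ we have $|t|\le\epsilon+(1+1/\epsilon)t^2/(1+t)$. Applying this to the eigenvalues of $P$ and using (6) gives (7). The choice $\epsilon=1/2$ gives (8). ∎

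## 3. Block preconditionings

### 3.1 Reduction to a scalar problem

All the pivots in this section have the form

$$\Delta_i=(1+1/i)I+F_i,\tag{9}$$

where $F_i\ge0$ is diagonalized by the eigenvectors $\prod_{k<d}\sin(\theta_kz_k)$ of $T$. Each $\theta_k$ is a multiple of $\pi/(n+1)$ in $(0,\pi)$. The corresponding eigenvalue of $T$ is

$$s=\sum_{k<d}(2-2\cos\theta_k)\in[n^{-2},4(d-1)],$$

and we denote that of $F_i$ by $f_i$.

Both $A$ and $M$ then decouple into quadratic forms on $R^n$. With $y_0=y_{n+1}=0$, these are

$$a(y)=|y|_1^2+s\|y\|^2,\qquad m(y)=\sum_{i=1}^n\frac{(\delta_iy_i-y_{i+1})^2}{\delta_i},$$

where $|y|_1^2=\sum_{i=0}^n(y_{i+1}-y_i)^2$ and $\delta_i=1+1/i+f_i$. It suffices to compare $a$ and $m$ uniformly in $\theta$.

**Lemma 3.** *If all the $f_i$ equal $f$, then*

$$m_0(y)\le m(y)\le5m_0(y),\qquad m_0(y)=|y|_1^2+\frac{f^2}{1+f}\|y\|^2 .$$

*If $f=0$, then $m(y)=|y|_1^2$.*

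*Proof.* Expansion gives $m(y)=|y|_1^2+\sum\omega_iy_i^2$, with $\omega_1=f$ and

$$\omega_i=f\Big(1-\frac1{\sigma_i(\sigma_i+f)}\Big),\qquad\sigma_i=\frac i{i-1},\quad i\ge2 .$$

We have $1+f\le\sigma_i(\sigma_i+f)\le\sigma_i^2(1+f)$ and $1-\sigma_i^{-2}\le2/i$. Therefore

$$\frac{f^2}{1+f}\le\omega_i\le\frac{f^2}{1+f}+\frac{2f}{(1+f)i}\le\frac{2f^2}{1+f}+\frac1{i^2}.$$

These bounds hold for $i=1$ as well. Hardy's inequality $\sum y_i^2/i^2\le4|y|_1^2$ completes the proof. ∎

### 3.2 BAND($q$)

For $1\le q\le n^{1/3}$ we take

$$F_i=\beta^{-1}I+\beta T,\qquad\beta=n^{2/3}.$$

This is a choice of the kind made in [6], [8]. For $n^{1/3}<q\le n$ we take

$$F_i=\sum_{k=1}^q\frac1{k^2}\Big[I-\mathcal C_k\Big(I-\frac{T}{2d-2}\Big)\Big],$$

where $\mathcal C_k$ is the Chebyshev polynomial of degree $k$. In both cases $\Delta_i$ is a polynomial in $T$ of degree at most $q$, so it couples only points at distance at most $q$.

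**Theorem 1.** *For BAND($q$), $\kappa\le C\min(n^{2/3},n/q)$.*

*Proof.* In the first case $f^2\ge4s$, $f\ge s$, and $\beta^{-2}\le\beta s$. Hence

$$\frac s2\le\frac{f^2}{1+f}\le2\beta^{-2}+2\beta s\le4\beta s,$$

and Lemma 3 gives $\kappa\le40\beta$.

In the second case put $\cos\vartheta=1-s/(2d-2)$, with $0<\vartheta\le\pi$. Then $s\asymp\vartheta^2$ and $f=\sum_{k\le q}k^{-2}(1-\cos k\vartheta)$. Each term is at most $\min(\vartheta^2/2,2/k^2)$, and those with $k\le\pi/\vartheta$ are at least $2\vartheta^2/\pi^2$. Thus $f\asymp\min(\vartheta,q\vartheta^2)$, and

$$f^2/(1+f)\asymp\min(s,q^2s^2).$$

Since $|y|_1^2\ge n^{-2}\|y\|^2$ and $n^{-2}+q^2s^2\ge2qs/n$, Lemma 3 gives $c(q/n)a\le m\le Ca$. ∎

### 3.3 STRIDE

Lemma 3 suggests that $F_i$ should behave like $T^{1/2}$, a matrix familiar from interface preconditioning [5]. We approximate it by second differences with geometrically increasing strides, using only one stride in each layer. A geometric sequence of frequency bands is also the basis of Wittum's filtering method [9]. There each band has its own factorization and its own sweep. Here the bands share the layers of a single sweep.

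For $v\in R^n$ let $\tilde v$ be its odd extension of period $2(n+1)$, and define

$$(T_rv)(x)=2v(x)-\tilde v(x+r)-\tilde v(x-r),\qquad1\le x\le n .$$

The matrix $T_r$ has eigenvectors $\sin\theta x$ and eigenvalues $2-2\cos r\theta$. It is therefore symmetric positive semidefinite. It has at most two off-diagonal entries per row, so its graph consists of paths and cycles.

If $r$ is prime to $2(n+1)$, then $(\Pi v)(x)=\tilde v(rx)$ defines a signed permutation, and substitution gives $\Pi T_r=T_1\Pi$. In that case $T_r$ is tridiagonal after a symmetric permutation. We write $T_r^{(k)}$ for $T_r$ acting on coordinate $k$ of a layer.

Let $K$ be the least integer with $3^K>n/4$. For $0\le j<K$, let $\tau_j$ be the least power of two with

$$\tau_j\ge4(d-1)\min(2^j,K).$$

To each pair $(k,j)$, $1\le k<d$, assign a residue class $\mathcal R_{kj}$ modulo $\tau_j$, in such a way that the classes are disjoint. This is possible because $\sum_{k,j}1/\tau_j\le3/4$. Indeed, as in the usual construction of a prefix code, we take the pairs in order of increasing $j$. The classes already chosen are then unions of classes modulo $\tau_j$ and do not exhaust them.

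The preconditioning STRIDE is given by (9) with

$$F_i=\gamma_j\,T^{(k)}_{3^j}\quad\text{for }i\in\mathcal R_{kj},\qquad\gamma_j=3^{-j}\sqrt{\tau_j},\tag{10}$$

and $F_i=0$ in the remaining layers.

**Theorem 2.** *For STRIDE,*

$$\frac c{\log n}\,A\le M\le CA .$$

*Each pivot has at most two off-diagonal entries per row. If $3\nmid n+1$, each pivot is tridiagonal after a symmetric permutation.*

*Proof.* Only the inequalities remain to be shown. Fix $\theta$, and put $\xi=\max_k\theta_k$ and $t_j=3^j\xi$. Then $s\asymp\xi^2$.

We first bound $\|fy\|^2=\sum f_i^2y_i^2$. Let $\mathcal R$ be a residue class modulo $\tau$. Compare $y_i^2$, for $i\in\mathcal R$, with the mean of $y_i^2,\dots,y_{i+\tau-1}^2$. This gives

$$\sum_{i\in\mathcal R}y_i^2\le\frac{\|y\|^2}\tau+\sum_l|y_{l+1}^2-y_l^2|\le\frac{\|y\|^2}\tau+2\|y\|\,|y|_1 .$$

On $\mathcal R_{kj}$ we have $f_i^2\le C\tau_j9^{-j}\min(1,t_j^4)$. Also $\tau_j\le C3^j$. Consequently

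$$\|fy\|^2\le C\sum_j\min(1,t_j^4)\Big(\frac{\xi^2\|y\|^2}{t_j^2}+\frac{\xi\|y\|\,|y|_1}{t_j}\Big)\le C\big(\xi^2\|y\|^2+\xi\|y\|\,|y|_1\big).\tag{11}$$

Let $g_i=\delta_iy_i-y_{i+1}$. Since $1\le\delta_i\le C$, we have $m(y)\asymp\|g\|^2$. The case $f=0$ of Lemma 3 gives

$$|y|_1\le\|g-fy\|\le\sqrt2\,|y|_1 .$$

Together with (11), the right inequality yields $m(y)\le Ca(y)$. The left one yields

$$a(y)\le C\big(\|g\|^2+\xi^2\|y\|^2\big).\tag{12}$$

It remains to bound $\|y\|$. Choose $k$ with $\theta_k=\xi$, and the largest $j<K$ with $t_j\le\pi$. Either $t_j>\pi/3$, or $j=K-1$ and $t_j\ge(n/12)\pi/(n+1)$. In both cases

$$2-2\cos3^j\theta_k\ge c,\qquad3^{-j}\ge\xi/\pi.\tag{13}$$

Thus $\delta_i\ge1+c\gamma_j$ for one index in every $\tau_j$. Moreover $\gamma_j\le C$ and $\gamma_j/\tau_j\ge c\xi/\sqrt K$. It follows that

$$\delta_i\delta_{i+1}\cdots\delta_l\ge c\,e^{\eta(l-i)},\qquad\eta=c\,\xi/\sqrt K .$$

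Back substitution gives $y_i=\sum_{l\ge i}g_l/(\delta_i\cdots\delta_l)$. By Young's convolution inequality, $\|y\|\le C\|g\|/\eta$. Now (12) gives $a(y)\le CKm(y)$. ∎

A tridiagonal or cyclic tridiagonal system is factored and solved in linear time. With STRIDE, the conjugate gradient method therefore reduces the $A$-norm of the error by a factor $\epsilon\le1/2$ in $O(N\sqrt{\log n}\,\log(1/\epsilon))$ operations. When $3\nmid n+1$, the factored pivots occupy $2N$ words, as for MINV(1).

The same $M$ can be used for the Dirichlet problem for $-\sum_k\partial_k(\lambda_k\partial_ku)+\sigma u$, with $0<\lambda_-\le\lambda_k\le\lambda_+$ and $0\le\sigma\le\sigma_+$. Its standard difference matrix lies between $\lambda_-A$ and $(\lambda_++\sigma_+)A$. The bound on $\kappa$ is then multiplied by $(\lambda_++\sigma_+)/\lambda_-$.

### 3.4 All strides in each layer

**Theorem 3.** *If $F_i=\sum_{k<d}\sum_{j<K}3^{-j}T^{(k)}_{3^j}$ in (9) for all $i$, then $\kappa\le C$. Each pivot has at most $2(d-1)K$ off-diagonal entries per row.*

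*Proof.* We have $f\le C\xi\sum_j\min(t_j,1/t_j)\le C\xi$, and $f\ge c\xi$ by (13). Hence $f^2/(1+f)\asymp s$, and Lemma 3 applies. ∎

## 4. Banded pivots

We return to arbitrary symmetric positive definite pivots and impose only the following condition.

**Hypothesis (H1).** *For an integer $q$ with $1\le q\le n$, $(\Delta_i)_{zz'}=0$ whenever $|z-z'|_\infty>q$.*

Fourier analysis is no longer available. We show instead that the bound $M\le\nu A$ forces $P$ to act weakly on slowly varying vectors. We then construct one such vector on which $B$ is too small to be compatible with $M\ge\mu A$.

### 4.1 Properties of the $\Delta_i$

In this subsection we assume (H1), (4), (5), and $q\le n/20$. Vectors are real. Let $G_0$ be the set of grid points with all coordinates in $[n/4,3n/4]$, and put

$$b=\nu+q\sqrt\nu .$$

With $\mathbf 1$ the vector of ones, the symmetry of $P$ gives

$$u^TP\phi=(P\mathbf 1)^T(u\phi)+\Gamma(u,\phi),\tag{14}$$

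$$\Gamma(u,\phi)=-\tfrac12\sum_{p,p'}P_{pp'}\big(u(p)-u(p')\big)\big(\phi(p)-\phi(p')\big).$$

**Lemma 4.** *Let $\phi$ be supported in $G_0$. Let $X$ be the number of lattice points within distance $3q$ of its support, in the maximum norm. Then for all $u$,*

$$|\Gamma(u,\phi)|\le Cb\sqrt X\,\|\nabla\phi\|_\infty\|\nabla u\| .$$

*Proof.* Suppose $v,v'$ vanish in layer $n$ and are supported in a cube of side $6q$. Take $\epsilon=\sqrt\nu/q$ in (7) and apply the Poincaré inequality. This gives

$$|v^TPv'|\le(v^T|P|v)^{1/2}(v'^T|P|v')^{1/2}\le Cb\|\nabla v\|\,\|\nabla v'\|.\tag{15}$$

For $o\in qZ^d$ define

$$\chi_o(p)=\prod_{k=1}^d\Big(1-\frac{|p_k-o_k|}q\Big)_+,\qquad\tilde\chi_o(p)=\min\Big\{1,\Big(3-\frac{|p-o|_\infty}q\Big)_+\Big\}.$$

Then $\sum_o\chi_o=1$. By (H1), $\tilde\chi_o(p')=1$ whenever $\chi_o(p)P_{pp'}\ne0$. Hence $\Gamma=\sum_o\Gamma_o$, where $\Gamma_o$ is obtained by inserting the factor $\chi_o(p)\tilde\chi_o(p')$ in the sum defining $\Gamma$.

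Only centers $o$ at distance less than $2q$ from the support of $\phi$ contribute. There are at most $X/q^d$ of them. For each, the cube $Q_o=\{|p-o|_\infty\le3q\}$ lies in the grid and misses layer $n$.

Let $U$ be $u$ minus its mean on $Q_o$, and let $\Phi=\phi-\phi(o)$. Subtracting constants does not change $\Gamma_o$, so

$$-2\Gamma_o=(\chi_oU\Phi)^TP\tilde\chi_o-(\chi_oU)^TP(\tilde\chi_o\Phi)-(\chi_o\Phi)^TP(\tilde\chi_oU)+\chi_o^TP(\tilde\chi_oU\Phi).$$

Put $\gamma=\|\nabla\phi\|_\infty$. We have $|\Phi|\le Cq\gamma$ on $Q_o$ and $\|U\|_{Q_o}\le Cq\|\nabla u\|_{Q_o}$. For $\rho=\chi_o$ or $\tilde\chi_o$, the product rule therefore gives

$$\|\nabla\rho\|\le Cq^{d/2-1},\qquad\|\nabla(\rho\Phi)\|\le Cq^{d/2}\gamma,$$

$$\|\nabla(\rho U)\|\le C\|\nabla u\|_{Q_o},\qquad\|\nabla(\rho U\Phi)\|\le Cq\gamma\|\nabla u\|_{Q_o}.$$

By (15), $|\Gamma_o|\le Cb\,q^{d/2}\gamma\|\nabla u\|_{Q_o}$. The cubes $Q_o$ have bounded overlap, so the Cauchy–Schwarz inequality gives the result. ∎

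To treat the row sums in (14), we define for $S\subset Z^d$

$$\langle v,v'\rangle_S=\sum_{p\in S}\Big(v(p)v'(p)+\nu\sum_k\nabla_kv(p)\nabla_kv'(p)\Big),\qquad[v]_S=\langle v,v\rangle_S^{1/2}.$$

The subscript is omitted when $S=Z^d$.

**Lemma 5.** *There is a vector $w$ with $[w]^2\le C\nu N/n^2$ such that $(P\mathbf 1)^Tv=\langle w,v\rangle$ for all $v$ supported in $G_0$.*

*Proof.* Choose $\zeta$ equal to one within distance $n/20$ of $G_0$ and to zero beyond distance $n/5$, with $\|\nabla\zeta\|_\infty\le C/n$. By (H1), $P\mathbf 1=P\zeta$ on $G_0$. From (6) and (8),

$$|(P\mathbf 1)^Tv|\le\|\Delta^{-1/2}P\zeta\|\,\|\Delta^{1/2}v\|\le C(\nu N/n^2)^{1/2}[v].$$

Take for $w$ the vector that represents this functional in the inner product $\langle\cdot,\cdot\rangle$. ∎

### 4.2 The lower bound

**Theorem 4.** *Under Hypothesis (H1), every preconditioner (2) for the matrix (1) satisfies*

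$$\kappa\ge c\min(n^{2/3},n/q).$$

*Hence BAND($q$) is optimal to within a factor depending only on $d$.*

*Proof.* By Lemma 1 we may assume (4) and (5). Let $R\ge1$ be a constant to be fixed at the end, and put

$$J=4\lceil R/\sqrt\mu\,\rceil,\qquad\ell=\lceil Jb\rceil,\qquad\varrho=J\ell\sqrt\nu/n .$$

We shall show that $\varrho>\varrho_0$ for a constant $0<\varrho_0\le1/100$ depending only on $d$. This proves the theorem, because

$$n\varrho\le CR^2\,\frac{\nu^{3/2}+q\nu}\mu\le CR^2(\kappa^{3/2}+q\kappa).$$

Suppose then that $\varrho\le\varrho_0$. We have $q\le\ell$, $\nu\le\ell$, and $4\ell\le J\ell\le n/100$, so Lemmas 4 and 5 apply. The constants below do not depend on $R$.

*(i) A box on which the row sums are small.* The set $G_0$ contains at least $cN/(J\ell^d)$ disjoint lattice boxes

$$S=Q\times(t_0,t_0+J\ell],\qquad Q=z^0+(-2\ell,2\ell]^{d-1},$$

with $z^0$ and $t_0$ integral. By Lemma 5, one of them has $[w]_S^2\le C\nu J\ell^d/n^2$. Fix this box and put

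$$t_j=t_0+j\ell,\qquad S_j=Q\times(t_{j-1},t_j],\qquad\epsilon_j=\ell^{1-d/2}[w]_{S_j},\qquad1\le j\le J.$$

Then

$$\sum_j\epsilon_j^2\le C\varrho^2/J,\qquad\sum_j\epsilon_j\le C\varrho.\tag{16}$$

*(ii) The test vector.* Let $\psi(z)=\prod_{k<d}(1-|z_k|/\ell)_+$ and $\psi_\pm(z)=\psi(z-z^0\mp\ell e_1)$. These two functions have disjoint supports, and each has sum $\ell^{d-1}$. We seek

$$\phi(z,i)=\alpha(i)(\psi_+-\psi_-)(z)+\beta(i)(\psi_++\psi_-)(z).$$

Here $\alpha$ and $\beta$ are continuous, linear between consecutive $t_j$, and zero outside $(t_0,t_J)$. The values $\beta(t_1),\dots,\beta(t_{J-1})$ are free. The function $\alpha$ is a combination of the two symmetric tent functions based on $[t_0,t_{J/2}]$ and $[t_{J/2},t_J]$. There are $J+1$ parameters in all.

For any function $u$ on $Z^d$ define

$$H_j(u)=\sum_{p\in S_j}(E\phi)(p)\,u(p)+\langle w,\phi u\rangle_{S_j}.$$

The vectors $E\phi$, $\phi u$, and $\nabla_k(\phi u)$ are supported in $S$. By (14) and Lemma 5,

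$$u^TB\phi=\sum_{j=1}^JH_j(u)+\Gamma(u,\phi).\tag{17}$$

We require that each $H_j$ vanish on constants. These are $J$ homogeneous linear conditions on the $J+1$ parameters. Choose a nonzero solution, scaled so that $\max(\|\alpha\|_\infty,\|\beta\|_\infty)=1$. Then $\|\phi\|_\infty\le2$, $\|\nabla\phi\|_\infty\le C/\ell$, and $[\phi]_{S_j}\le C\ell^{d/2}$.

The condition on $H_j$ reads

$$2\ell^{d-1}\big(\beta(t_j)-\beta(t_{j-1})\big)=-\langle w,\phi\rangle_{S_j}.$$

Hence $|\beta(t_j)-\beta(t_{j-1})|\le C\epsilon_j$, and (16) gives $\|\beta\|_\infty\le C\varrho_0$. We fix $\varrho_0$ so that this is less than one. Then $\|\alpha\|_\infty=1$. Since $\psi_+-\psi_-$ and $\psi_++\psi_-$ are orthogonal, we obtain

$$\|\phi\|^2\ge cJ\ell^d,\qquad\|\nabla\phi\|^2\le C\ell^{-2}\|\phi\|^2,\qquad|E\phi|\le C(J^{-1}+\epsilon_j)/\ell\ \text{ on }S_j.\tag{18}$$

*(iii) The size of $B\phi$.* Let $S_j^+$ be the box $S_j$ enlarged by one point in each negative coordinate direction. Then $H_j(u)$ depends only on the values of $u$ in $S_j^+$. Let $\bar u_j$ be their mean. The Poincaré inequality and $\nu\le\ell$ give

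$$\|u-\bar u_j\|_{S_j}+[\phi(u-\bar u_j)]_{S_j}\le C\ell\|\nabla u\|_{S_j^+}.$$

By (18), therefore,

$$|H_j(u)|=|H_j(u-\bar u_j)|\le C(J^{-1}+\epsilon_j)\ell^{d/2}\|\nabla u\|_{S_j^+}.$$

Summing and using (16), we get $\sum_j|H_j(u)|\le CJ^{-1/2}\ell^{d/2}\|\nabla u\|$. Lemma 4 gives the same bound for $|\Gamma(u,\phi)|$, since $X\le CJ\ell^d$ and $b/\ell\le1/J$. From (17) and (18),

$$|u^TB\phi|\le CJ^{-1}\|\phi\|\,\|\nabla u\|\qquad\text{for all }u.\tag{19}$$

*(iv) The contradiction.* Take $u=B^{-T}\Delta\phi$. Then

$$u^TB\phi=\phi^T\Delta\phi=u^TMu\ge\mu\|\nabla u\|^2 .$$

With (19) this gives

$$\phi^T\Delta\phi\le\frac{C}{J^2\mu}\|\phi\|^2\le CR^{-2}\|\phi\|^2.$$

On the other hand, (8), (18), and $\ell^2\ge R^2\nu$ give $\phi^T\Delta\phi\ge(\tfrac12-CR^{-2})\|\phi\|^2$. The two bounds are incompatible for a sufficiently large constant $R$. ∎

## 5. Sparse pivots

We now allow the entries to lie anywhere and restrict their number. Call $z$ *central* if all its coordinates lie in $[n/4,3n/4]$.

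**Hypothesis (H2).** *$(\Delta_i)_{zz'}\le0$ whenever $z$ is central and $z'\ne z$.*

Stieltjes pivots, such as those in Theorems 3–5 of the report [4], satisfy this condition in every row. The pivots of Sections 3.3 and 3.4 satisfy (H2) because their strides are at most $n/4$.

### 5.1 Properties of the $\Delta_i$

In this subsection we assume (H2), that $\kappa\le\log n$, and that $n$ is sufficiently large in terms of $d$. Then (4) and (5) hold, with $\nu$ and $1/\mu$ at most $C\log n$.

Let $\Omega$ be the set of points $(z,i)$ with $z$ central and $i<n$, so that $|\Omega|\asymp N$. An *edge* is a pair $e=\{p,p'\}$ of distinct points of $\Omega$ with $P_{pp'}\ne0$. Its weight is $w_e=-P_{pp'}>0$. Its length $\ell_e$ is the distance between the first coordinates of $p$ and $p'$. Let $W$ be the graph Laplacian defined by

$$v^*Wv=\sum_ew_e|v(p)-v(p')|^2 .$$

It is block diagonal, with blocks $W_i$.

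Let $v$ be supported in $\Omega$. In $\Omega$ we have $(P-W)v=(P\mathbf 1_\Omega)v$. Outside $\Omega$, (H2) gives $|((P-W)v)(p)|\le\|v\|_\infty|(P\mathbf 1_\Omega)(p)|$. Since $\|\nabla\mathbf 1_\Omega\|^2\le CN/n$, it follows from (5) and (6) that

$$\|(P-W)v\|\le C\nu(N/n)^{1/2}\|v\|_\infty.\tag{20}$$

Note also that $(P-W)v$ vanishes in layer $n$.

For $\xi>0$ put

$$g=g_\xi=\mathbf 1_\Omega\exp(\sqrt{-1}\,\xi z_1),\qquad r_e(\xi)=w_e\,\frac{1-\cos\xi\ell_e}\xi .$$

Then $\|\nabla g\|^2\le C(\xi^2+1/n)N$ and $g^*Wg=2\xi\sum_er_e(\xi)$. Let $\mathcal I=[n^{-1/5},n^{-1/10}]$.

The first lemma says that the edges must act on every frequency in $\mathcal I$.

**Lemma 6.** *For $\xi\in\mathcal I$, $\ \sum_er_e(\xi)\ge c\sqrt\mu\,N$.*

*Proof.* Let $\eta=c_0\sqrt\mu\,\xi$, with $c_0\le1$ a small constant to be fixed. Define $u$, supported in $\Omega$, by $u_n=0$ and

$$\big((1+\eta)I+W_i\big)u_i=u_{i+1}+\eta g_i,\qquad i=n-1,\dots,1 .$$

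For a graph Laplacian, $\|(tI+W_i)^{-1}\|_\infty\le1/t$ when $t>0$. Hence $\|u\|_\infty\le1$.

Put $v=g-u$ and $y=(I+W)^{-1}v$. Both have maximum norm at most 2. We have $(W+E^T)u=\eta v$, and so

$$B^Tu=\eta\Delta y+(P-W)(u-\eta y).$$

By (20), $y^*\Delta y=y^*v+y^*(P-W)y\le CN$. From (3)–(5) and (20),

$$\sqrt\mu\,\|\nabla u\|\le C\eta\sqrt N+C\nu^{3/2}(N/n)^{1/2}\le C\eta\sqrt N$$

for large $n$. Summation by parts in $z_1$ gives

$$|g^*u|\le C\xi^{-1}\sqrt N\,\|\nabla u\|\le Cc_0N .$$

Fix $c_0$ so that this is at most $|\Omega|/2$. Then $|g^*v|\ge|\Omega|/2$, and $\|v\|^2\ge|\Omega|/4$.

Now multiply $(W+E^T+\eta I)v=Wg+E^Tg$ by $v^*$ and take real parts. We have $\operatorname{Re}v^*E^Tv\ge0$ and $\operatorname{Re}v^*Wg-v^*Wv\le\frac14g^*Wg$. The vector $E^Tg$ is supported in layer $n-1$. Therefore

$$\eta\|v\|^2\le\tfrac14g^*Wg+2N/n .$$

The last term is $o(\eta N)$, and the result follows. ∎

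The next lemma limits the extent to which this action can be concentrated.

**Lemma 7.** *For $\xi\in\mathcal I$ and real $y$ supported in $\Omega$,*

$$\sum_{e=\{p,p'\}}r_e(\xi)\big(y(p)+y(p')\big)\le C\big(\nu N\,(yg)^*\Delta(yg)\big)^{1/2}.$$

*Proof.* The left side equals $\xi^{-1}\operatorname{Re}(yg)^*Wg$. By (5), (6), and (20),

$$\|\Delta^{-1/2}Wg\|\le C\sqrt\nu\,\|\nabla g\|+C\nu^{3/2}(N/n)^{1/2}\le C\xi\sqrt{\nu N}.$$

Apply the Cauchy–Schwarz inequality. ∎

The last lemma uses the fact that one edge serves essentially one octave of frequencies.

**Lemma 8.** *Let $\mathcal E$ be a set of edges with $\sum_{e\in\mathcal E}r_e(\xi)\ge c\sqrt\mu\,N$ on $\mathcal I$. For any numbers $s_e>0$ independent of $\xi$,*

$$\mu N^2\log n\le C\Big(\sum_{e\in\mathcal E}s_e\Big)\max_{\xi\in\mathcal I}\sum_{e\in\mathcal E}\frac{r_e(\xi)^2}{s_e}.$$

*Proof.* We first show that

$$\Big(\int_{\mathcal I}r_e\,\frac{d\xi}\xi\Big)^2\le C\int_{\mathcal I}r_e^2\,\frac{d\xi}\xi.\tag{21}$$

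We may assume $\ell_e>0$. With $t=\xi\ell_e$, we have $r_e=w_e\ell_e(1-\cos t)/t$. Let $H$ be the maximum of $\min(t,1/t)$ on $\ell_e\mathcal I$. Since $(1-\cos t)/t\le2\min(t,1/t)$, the integral on the left is at most $4w_e\ell_eH$.

The interval $\ell_e\mathcal I$ has a subinterval $[t',2t']$ containing the maximizer. On it,

$$\int_{t'}^{2t'}\frac{(1-\cos t)^2}{t^3}\,dt\ge c\min(t',1/t')^2\ge cH^2 .$$

This proves (21).

Now integrate the hypothesis against $d\xi/\xi$, which has total mass $(\log n)/10$. By (21) and the Cauchy–Schwarz inequality,

$$c\sqrt\mu\,N\log n\le\Big(\sum_{\mathcal E}s_e\Big)^{1/2}\Big(\int_{\mathcal I}\sum_{\mathcal E}\frac{r_e^2}{s_e}\,\frac{d\xi}\xi\Big)^{1/2}.$$

Bound the integrand by its maximum and square. ∎

### 5.2 The lower bounds

**Theorem 5.** *Let $M$ be a preconditioner (2) for the matrix (1), satisfying Hypothesis (H2).*

*(a) If the pivots have at most $kN$ nonzero off-diagonal entries in all, $k\ge1$, then $\kappa\ge c\,((\log n)/k)^{1/2}$.*

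*(b) If each connected component of the graph of each pivot contains at most one cycle, then $\kappa\ge c\log n$. In particular, this holds if there are at most two off-diagonal entries per row.*

*Proof.* Since $\kappa\ge1$, we may suppose $n$ large. We may also suppose $\kappa\le\log n$, so that Section 5.1 applies.

(a) Take $y(p)=\sum_{e\ni p}r_e(\xi)$ in Lemma 7. The left side is $\|y\|^2$, and $(yg)^*\Delta(yg)\le4d\nu\|y\|^2$. Hence $\sum_er_e^2\le\|y\|^2\le C\nu^2N$. Lemmas 6 and 8 with $s_e=1$ give

$$\log n\le Ck\nu^2/\mu\le Ck\kappa^2 .$$

(b) Every subgraph has no more edges than vertices, and $w_e\le4d\nu$ by (5). Call an edge *long* if $\ell_e\ge\nu$, and *short* otherwise. For $\xi\in\mathcal I$, the short edges contribute at most $C\nu^3\xi N=o(\sqrt\mu\,N)$ to $\sum_er_e$. By Lemma 6, the set $\mathcal E$ of long edges satisfies the hypothesis of Lemma 8.

For $0<\xi\le2/\nu$, (8) and (20) give $g_\xi^*Wg_\xi\le CN$. The mean of $1-\cos\xi\ell_e$ over this range is at least $1/2$ if $e$ is long. Therefore

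$$\sum_{e\in\mathcal E}w_e\le CN.\tag{22}$$

Call the components of $\Omega$ under the short edges *clusters*. A component of the whole graph with $n_1$ vertices and $n_2$ clusters has at least $n_1-n_2$ short edges. It thus has at most $n_2$ long ones. Contracting its clusters leaves a tree or a connected multigraph with one cycle. We can consequently assign to each long edge $e$ a cluster $Z_e$ containing one of its endpoints, with no cluster used twice.

Put

$$s_e=|Z_e|+\sum_{e'\in\mathcal E,\ e'\text{ meets }Z_e}w_{e'} .$$

By (22), $\sum_{\mathcal E}s_e\le CN$.

Fix $\xi\in\mathcal I$. Let $y=r_e/s_e$ on $Z_e$, and $y=0$ on unassigned clusters. Since $s_e\ge w_e$, we have $0\le y\le2/\xi$. Denote $Y=\sum_{\mathcal E}r_e^2/s_e$. The left side in Lemma 7 is at least $Y$. For the right side we write

$$(yg)^*\Delta(yg)=\|y\|^2+(yg)^*W(yg)+(yg)^*(P-W)(yg).$$

The first term is at most $Y$. In the second, the long edges contribute at most $4Y$. A cluster $Z$ has at most $|Z|$ short edges, and $y$ has a constant value $y_Z$ on it. Each of these edges contributes at most $C\nu^3\xi^2y_Z^2\le y_Z^2$, so all short edges together contribute at most $Y$. By (20), the third term is at most

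$$C\nu(N/n)^{1/2}\xi^{-1}\|y\|\le\sqrt{NY}.$$

Lemma 7 now gives $Y\le C(\nu N(Y+N))^{1/2}$, and so $Y\le C\nu N$. By Lemma 8, $\log n\le C\nu/\mu\le C\kappa$. ∎

Thus, under (H2), STRIDE has optimal order for its number of entries per row. Likewise, the pivots of Theorem 3 have the optimal order of nonzeros for a bounded condition number.

## 6. Concluding remarks

For the model problem, the best order obtainable from banded pivots is $\min(n^{2/3},n/q)$ in every dimension. Keeping two off-diagonal entries per row, but changing their stride from layer to layer, lowers it to $\log n$. In three dimensions this construction also removes the need to solve or approximate a two-dimensional problem in each plane.

The lower bounds concern the form (2) with the matrix $L$ of the model problem. They bound the condition number, and do not by themselves bound the number of conjugate gradient iterations from below. We have not been able to remove (H2) from Theorem 5, and part (a) is not claimed to be sharp for intermediate $k$. All the results are asymptotic. The constants in STRIDE have not been optimized, and we have made no numerical comparison to find the mesh size at which it overtakes MINV(1).
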